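# Sparse Multi Kernel Learning at the Cost of the Selected Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence bound of UFO-MKL (Orabona & Jie, 2011) grows only logarithmically with the number $F$ of kernels, but it counts iterations. Running $T$ iterations takes order $FT^2$ kernel evaluations, even when the solution uses a single kernel. We give an algorithm for the same objective whose cost adapts to the solution, for arbitrary bounded kernels. We prove 1) an error of order $\log F\log(2/\delta)/(\lambda T)$ with probability $1-\delta$; 2) for any fixed positive sparsity parameter, a cost of $\tilde O(\sqrt k\,T^2+FT)$ kernel evaluations, where $k$ is the unknown number of kernels in the solution; 3) a finer bound in terms of the $\ell_{2/3}$ quasi-norm of the optimal kernel weights; 4) lower bounds that match both terms up to logarithmic factors, the first one for every profile of weights.

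## 1. Introduction

Multi Kernel Learning (MKL) trains a predictor together with a weighted combination of $F$ kernels (Lanckriet et al., 2004). Orabona & Jie (2011) designed a regularizer for it that is strongly convex and also induces sparsity. Their main theorem bounds the error of the UFO-MKL algorithm after $T$ iterations by $O(\log F\log T/(\lambda\delta T))$, with probability $1-\delta$.

The dependence of such bounds on $T$ and $\delta$ is now well understood. The optimal order for strongly convex stochastic optimization is $1/T$ (Hazan & Kale, 2014), and averaging attains it with a factor $\log(1/\delta)$ (Harvey et al., 2019). Liu & Zhou (2024) treat last iterates for composite objectives and general norms. For the last iterate of stochastic gradient descent with predetermined, horizon-free steps, a factor $\log T$ is unavoidable (de Feo, 2026).

None of these results reduces the price of an iteration. With kernels, the iterate is an expansion over the past samples, and each new sample is compared with all of them in all the kernels. On a large training set, $Q$ kernel evaluations therefore give an error of order $\lambda^{-1}\sqrt{F/Q}$, up to logarithms. Solvers that exploit sparsity (Suzuki & Tomioka, 2011; Jin et al., 2013) still use every Gram matrix to decide which kernels to keep. Afkanpour et al. (2013) avoid a linear cost in $F$, but only for families with an algebraic structure, such as product kernels. For a single kernel, Cesa-Bianchi et al. (2015) show that the order $1/(\lambda\sqrt Q)$ cannot be improved.

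We show that kernels outside the solution can be made almost free. For a fixed positive sparsity parameter and a solution with at most $k\ge1$ kernels, our algorithm, SHARD-MKL, has error

$$\tilde O\left(\frac1\lambda\left(\frac{k^{1/4}}{\sqrt Q}+\frac FQ\right)\right)$$

after $Q$ kernel evaluations, and this rate is optimal up to logarithms. Thus, in $T$ iterations, selecting a few kernels among as many as $T$ candidates costs about as much as training with one kernel. No incoherence between the kernels, spectral decay or gap between active and inactive kernels is assumed.

Section 2 fixes the notation and the cost model. Section 3 studies the objective through its kernel weights. Section 4 gives the algorithm and its guarantee, and Section 5 proves the lower bounds.

## 2. Preliminaries

A bar denotes a concatenation $\bar w=[w^1,\dots,w^F]$ of vectors from $F$ Hilbert spaces, and $\|\bar w\|_{2,r}$ is the $r$-norm of $(\|w^j\|)_j$. We write $s(\bar w)=(\|w^j\|^2)_j\in\mathbb R^F$. For $b\in\mathbb R^F$ let

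$$\|b\|_{2/3}=\Big(\sum_j|b_j|^{2/3}\Big)^{3/2}.$$

If $b$ has at most $k$ nonzero entries, then $\|b\|_{2/3}\le\sqrt k\,\|b\|_1$. Also $\|b+b'\|_{2/3}\le\sqrt2(\|b\|_{2/3}+\|b'\|_{2/3})$.

Throughout, $F\ge3$, $q=2\log F$ and $p=q/(q-1)$, so that $F^{2/q}=e$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

There are $N$ training samples and $F$ feature maps with $\|\phi^j(x,y)\|\le1$ for $y=1,\dots,M$. The *scores* of $\bar w$ on $x$ are $(\bar w\cdot\bar\phi(x,y))_y\in\mathbb R^M$. The loss $\ell_i$ of sample $i$ is a convex function of the scores on $x_i$, and is $L$-Lipschitz for $\|\cdot\|_\infty$. We also write $\ell_i(\bar w)$ for its value, and $\ell=\frac1N\sum_i\ell_i$. This covers the losses used by Orabona & Jie: hinge and logistic with $M=L=1$, and multiclass hinge with $L=2$.

A *kernel evaluation* returns the products $\phi^j(x_i,y)\cdot\phi^j(x_{i'},y')$ for one triple $(j,i,i')$. This amounts to a single number for binary problems, and for multiclass problems with one hyperplane per class. An algorithm returns each $w^j$ as a list of coefficients on the vectors $\phi^j(x_i,y)$.

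We use three facts from convex analysis (see Kakade et al., 2012). The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$. The function $\frac12\|\cdot\|_{2,p}^2$ is $1/q$-strongly convex for $\|\cdot\|_{2,p}$, hence $1/(eq)$-strongly convex for $\|\cdot\|_{2,1}$. The conjugate of a closed $\sigma$-strongly convex function is $1/\sigma$-smooth for the dual norm.

## 3. Multi Kernel Learning and Kernel Weights

The problem of Orabona & Jie (2011) is to minimize

$$f(\bar w)=\Omega(\bar w)+\ell(\bar w),\qquad \Omega(\bar w)=\frac\lambda2\|\bar w\|_{2,p}^2+\alpha\|\bar w\|_{2,1}. \tag{1}$$

Let $\bar w^*$ be the minimizer and $f^*$ the minimum. We assume $\alpha\le L$, since otherwise $\bar w^*=0$. The *optimal kernel weights* are

$$\beta_j^*=\frac{\lambda\|w^{*j}\|}{\alpha+\lambda\|\bar w^*\|_{2,p}^{2-p}\|w^{*j}\|^{p-1}}, \tag{2}$$

with $\beta^*_j=0$ when $w^{*j}=0$.

Substituting $\bar w=(L/\lambda)\bar w'$ and dividing $f$ by $L^2/\lambda$ gives a problem with $L=\lambda=1$, sparsity parameter $\alpha/L$ and the same $\beta^*$. **The algorithm and all proofs use this normalization.** In the rest of this section $\alpha>0$.

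For $s\in\mathbb R^F$ define

$$\nu_j=\sqrt{\max(s_j,\alpha^2)},\quad v_j=\nu_j-\alpha,\quad H(s)=\tfrac12\|v\|_q^2,\quad \beta_j(s)=\frac{v_j}{\nu_j}\Big(\frac{v_j}{\|v\|_q}\Big)^{q-2},$$

with $\beta_j(s)=0$ if $v_j=0$. Hölder's inequality gives $\|\beta(s)\|_1\le e$. Maximizing first over the directions of the blocks and then over their norms gives $\Omega^*(\bar u)=H(s(\bar u))$.

UFO-MKL uses the iterate $w^j=\beta_j(s(\bar u))u^j$, where $-\bar u$ is the mean of the past subgradients. We will only have an estimate of $s(\bar u)$, so we treat $s$ and $\bar u$ as separate variables, as in the variational formulation of MKL (Micchelli & Pontil, 2005).

**Lemma 1.** *$H$ is convex, $\nabla H=\beta/2$, and for all $s,d\in\mathbb R^F$, with $\nu$ computed at $s$,*

$$H(s+d)\le H(s)+\tfrac12\beta(s)\cdot d+\frac{eq}{8}\max_j\frac{d_j^2}{\nu_j^2}.$$

*Proof.* The map $s_j\mapsto v_j^2$ is nonnegative, and convex because its derivative $1-\alpha/\nu_j$ is nondecreasing. So $H=\frac12\|(v_j^2)_j\|_{q/2}$ is convex.

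If $s_j+d_j>\alpha^2$, then $\sqrt{s_j+d_j}\le\nu_j+d_j/(2\nu_j)$. In all cases, therefore, $v_j(s+d)\le|v_j+d_j/(2\nu_j)|$. The inequality follows from the smoothness of $\frac12\|\cdot\|_q^2$ and from $\|\cdot\|_q^2\le e\|\cdot\|_\infty^2$. Together with convexity, it identifies the gradient. □

Fix $\bar u^*\in\partial\Omega(\bar w^*)$ with $-\bar u^*\in\partial\ell(\bar w^*)$, and let $s^*=s(\bar u^*)$. From $\bar w^*=\nabla\Omega^*(\bar u^*)$ we get $w^{*j}=\beta_j(s^*)u^{*j}$. When $w^{*j}\neq0$, the denominator in (2) equals $\|u^{*j}\|$. Hence $\beta^*=\beta(s^*)$, and $\|\beta^*\|_{2/3}\le e\sqrt k$ if the solution uses $k$ kernels.

The next lemma shows that a single quantity controls both the objective and the kernel weights.

**Lemma 2.** *For any $s$ and $\bar u$, let $\beta=\beta(s)$, $w^j=\beta_ju^j$, and*

$$U=\tfrac12\beta\cdot(s+s(\bar u))-H(s),\qquad \Delta=U+\ell(\bar w)-f^*.$$

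*Then, for all $\bar u'$ and $d$,*

$$U\ge\bar w\cdot\bar u'+\tfrac12\beta\cdot d-H(s(\bar u')+d). \tag{3}$$

*Moreover,*

$$f(\bar w)-f^*\le\Delta,\qquad \|\bar w-\bar w^*\|_{2,1}^2\le2eq\Delta,\qquad \alpha^2\|\beta-\beta^*\|_1^2\le2eq\Delta.$$

*Proof.* Convexity gives $H(s(\bar u')+d)\ge H(s)+\frac12\beta\cdot(s(\bar u')+d-s)$. Also $\frac12\beta\cdot(s(\bar u)+s(\bar u'))\ge\bar w\cdot\bar u'$. These two inequalities give (3).

Taking $d=0$ and the supremum over $\bar u'$ yields $U\ge\Omega(\bar w)$, which is the first bound. The second follows by strong convexity.

For the third, take $\bar u'=\bar u^*$ in (3). Use $\ell(\bar w)\ge\ell(\bar w^*)-\bar u^*\cdot(\bar w-\bar w^*)$ and $\Omega(\bar w^*)=\bar u^*\cdot\bar w^*-H(s^*)$, and then Lemma 1:

$$\Delta\ge\tfrac12\beta\cdot d-H(s^*+d)+H(s^*)\ge\tfrac12(\beta-\beta^*)\cdot d-\frac{eq}{8\alpha^2}\|d\|_\infty^2.$$

Maximizing over $d$ concludes the proof. □

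## 4. SHARD-MKL

Like UFO-MKL, our method is a form of dual averaging (Xiao, 2010). It stores each dual block as a sum of $G_j$ short kernel expansions, called *shards*:

$$u^j=\sum_{g=1}^{G_j}u^{j,g}.$$

A *read* of kernel $j$ at $x$ draws $g$ uniformly and returns $(G_j\,u^{j,g}\cdot\phi^j(x,y))_y$. This is an unbiased estimate of $(u^j\cdot\phi^j(x,y))_y$. It costs one kernel evaluation per sample stored in the shard.

To make the reads accurate, at every step two random shards are averaged along the features of the current sample. This combines pairwise gossip (Boyd et al., 2006) with the negative feedback of the self-balancing walk (Alweiss et al., 2021), which also underlies kernel thinning (Dwivedi & Mackey, 2024). Our version allows the coefficients to depend on earlier reads.

The algorithm runs in stages of roughly doubling length. The weights $b$ found in one stage decide which kernels get long, accurate shards in the next. The exponent $2/3$ comes from the usual optimal allocation among independent estimators whose error is inversely proportional to their cost. It appears for the same reason in quantum kernel inference (Gil-Fuster et al., 2026). Updating the weights from noisy feedback follows the idea of Clarkson et al. (2012).

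Let $\Lambda=\log(FMT/\delta)$. In a stage of length $n$ we use polynomial averaging (Shamir & Zhang, 2013):

$$\gamma_t=\frac5{t+4},\qquad A_t=t(t+1)\cdots(t+4),\qquad \pi_t=\frac{\gamma_tA_t}{A_n}.$$

Then $A_{t-1}=(1-\gamma_t)A_t$, $\sum_{t\le n}\pi_t=1$, and $ct^4/n^5\le\pi_t\le Ct^4/n^5$.

Let $P_t^j$ be the orthogonal projection onto the span of $\{\phi^j(x_{i_t},y)\}_y$. Instructions that contain $j$ are executed for all kernels, and all random draws are independent.

**Algorithm 1** The SHARD-MKL algorithm.

1. **Input:** $T$, $\delta$, and $\alpha\in[T^{-1/2},1]$. **Initialize:** $b=0$.
2. **for** each $n\in\{\lfloor T/2^i\rfloor:i\ge0\}$ with $n\ge\alpha^{-2}$, in increasing order, **do**
3. &emsp; $r_j=n\,b_j^{2/3}\|b\|_{2/3}^{1/3}+(1+\sqrt{n/F})/\alpha$ and $G_j=\lceil n/(\Lambda^{3/2}r_j)\rceil$
4. &emsp; Set all shards and $\hat s_0\in\mathbb R^F$ to zero
5. &emsp; **for** $t=1,\dots,n$ **do**
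6. &emsp;&emsp; $\beta_t=\beta(\hat s_{t-1})$, which defines $w_t^j=\beta_{t,j}u^j_{t-1}$
7. &emsp;&emsp; $S_t=\sum_j\beta_{t,j}r_j^{-1/2}$ and $m_{t,j}=1+\lfloor t^4n^{-2}S_t\beta_{t,j}r_j^{-3/2}\rfloor$
8. &emsp;&emsp; Draw $i_t$ uniformly; $\hat\psi_t=\sum_j\beta_{t,j}\times$ (mean of $m_{t,j}$ reads of kernel $j$ at $x_{i_t}$)
9. &emsp;&emsp; Take $a\in\partial\ell_{i_t}(\hat\psi_t)$ and set $z_t^j=\sum_ya_y\phi^j(x_{i_t},y)$
10. &emsp;&emsp; $\hat h_{t,j}=a\cdot$ (a new read of kernel $j$ at $x_{i_t}$)
11. &emsp;&emsp; $\hat s_t=(1-\gamma_t)^2\hat s_{t-1}-2\gamma_t(1-\gamma_t)\hat h_t+\gamma_t^2s(\bar z_t)$
12. &emsp;&emsp; Draw $g,g'$ uniformly; move $\frac12P_t^j(u^{j,g}-u^{j,g'})$ from shard $g$ to shard $g'$
13. &emsp;&emsp; Multiply all shards by $1-\gamma_t$; add $-\gamma_tz_t^j$ to a uniformly drawn shard
14. &emsp; **end for**
15. &emsp; $b=\sum_t\pi_t\beta_t$ and $\hat w=\sum_t\pi_t\bar w_t$
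16. **end for**; **return** $\hat w$

Line 12 needs two reads and the kernel at $(x_{i_t},x_{i_t})$. It preserves the sum of the shards, so $\bar u_t=(1-\gamma_t)\bar u_{t-1}-\gamma_t\bar z_t$. In particular $\|u_t^j\|\le1$, because $\|z_t^j\|\le1$.

The rescaling in line 13 is kept in one global factor, and the coefficients of $\hat w$ are obtained by suffix sums. For fixed $M$, the number of arithmetic operations therefore obeys the same bound that we prove for the kernel evaluations.

### 4.1. Convergence rate guarantee

For comparison, we first recall the guarantee stated for UFO-MKL. We do not use it.

**Theorem 1.** *(Orabona & Jie, 2011, Theorem 2) With probability at least $1-\delta$, after $T$ iterations of UFO-MKL,*

$$f(\bar w_{T+1})-f^*\le\frac{eL^2(1+\log T)\log F}{\lambda\delta T}.$$

When $N\ge T$, these iterations can take order $FT^2$ kernel evaluations. Our main result is the following.

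**Theorem 2.** *Let $0\le\alpha\le L$, $T\ge1$, $\delta\in(0,1)$ and $\alpha_T=\max(\alpha,L/\sqrt T)$. Run Algorithm 1 on the normalized problem with parameter $\alpha_T/L$. It draws at most $2T$ samples. With probability at least $1-\delta$,*

$$f(\hat w)-f^*\le C\,\frac{L^2\log F\,\log(2/\delta)}{\lambda T}, \tag{4}$$

*and the number of kernel evaluations is at most*

$$C\Lambda^{3/2}\left(\|\beta^*\|_{2/3}\,T^2+\frac{L}{\alpha_T}\Big(FT+\Lambda^3\sqrt F\,T^{3/2}\Big)\right). \tag{5}$$

The order in (4) is the one expected from exact subgradients. The new point is that it is reached at the cost (5). Since $2\sqrt F\,T^{3/2}\le T^2+FT$, for fixed $\alpha/L>0$ this cost is

$$\tilde O\big((1+\|\beta^*\|_{2/3})T^2+FT\big).$$

This is $\tilde O(\sqrt k\,T^2+FT)$ for a solution with at most $k$ kernels. It is $\tilde O(T^2+FT)$ even for a dense solution, if the sorted weights are $O(j^{-3/2})$.

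The proof uses three lemmas about a single stage, conditionally on the previous stages. The first one bounds the error of a read.

**Lemma 3.** *For all $t,j,g,y$ and $x>0$,*

$$\Pr\left[\big|(G_ju^{j,g}_{t-1}-u^j_{t-1})\cdot\phi^j(x_{i_t},y)\big|>\frac{8(G_j-1)x}{t}\right]\le6e^{-x/2}.$$

*Proof.* Drop the index $j$. Assume $G\ge2$ and $t\ge2$, since otherwise the error is zero. Condition throughout on the whole sequence of samples.

At step $\tau$, line 12 applies to the tuple of shards the orthogonal projection $\Pi_\tau$ onto the tuples whose two drawn components have the same image under $P_\tau$. This projection preserves the sum of the components. Define tuples $\theta_\tau$ backwards in time by

$$\theta_{t-1}^l=\frac{G\,\mathbf 1[l=g]-1}{\sqrt{G(G-1)}}\,\phi(x_{i_t},y),\qquad \theta_{\tau-1}=\Pi_\tau\theta_\tau.$$

Then $\|\theta_\tau\|\le1$ and $\sum_l\theta_\tau^l=0$. Let $l_\tau$ be the shard drawn in line 13. Unrolling lines 12–13 and using that $\Pi_\tau$ is self-adjoint, the error equals $-\gamma_{t-1}\sqrt{G(G-1)}\,Z$, where

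$$Z=\sum_{\tau<t}\frac{\gamma_\tau A_\tau}{\gamma_{t-1}A_{t-1}}\;\theta_\tau^{l_\tau}\cdot z_\tau.$$

The ratios lie in $[0,1]$. Put $W_\tau=\frac1G\sum_l\|P_\tau\theta_\tau^l\|^2$ and $W=\sum_{\tau<t}W_\tau$.

Condition also on all the pairs drawn in line 12, which fixes every $\theta_\tau$. The index $l_\tau$ is uniform and independent of $z_\tau$ and of the past. Moreover $z_\tau=P_\tau z_\tau$ has norm at most one. So the terms of $Z$ are martingale differences bounded by one, with conditional second moments at most $W_\tau$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives

$$\mathbb E[e^{\pm Z/2}\mid\text{pairs}]\le e^{W/4}.$$

To bound $W$, reveal the pairs in reverse order. If $(l,l')$ is the pair of step $\tau$, then

$$D_\tau:=\|\theta_\tau\|^2-\|\theta_{\tau-1}\|^2=\tfrac12\|P_\tau(\theta_\tau^l-\theta_\tau^{l'})\|^2.$$

The tuple $\theta_\tau$ depends only on later pairs, and its components sum to zero. Hence $\mathbb E[D_\tau\mid\text{later pairs}]=W_\tau$. As $e^{-v}\le1-v/2$ on $[0,1]$, we get $\mathbb E[e^{W_\tau/2-D_\tau}\mid\text{later pairs}]\le1$. Iterating and using $\sum_\tau D_\tau\le1$ gives $\mathbb Ee^{W/2}\le e$.

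Thus $\mathbb Ee^{|Z|/2}\le2e$. The claim follows from Markov's inequality and $\gamma_{t-1}\sqrt{G(G-1)}\le8(G-1)/t$. □

Let $\psi_t$ be the true scores of $\bar w_t$ on $x_{i_t}$, and put

$$s_t=s(\bar u_t),\qquad h_{t,j}=u^j_{t-1}\cdot z_t^j,\qquad \zeta_t=\hat h_t-h_t,\qquad d_t=\hat s_t-s_t.$$

The vector $s_t$ satisfies line 11 with $h_t$ in place of $\hat h_t$. Hence $d_0=0$ and

$$d_t=(1-\gamma_t)^2d_{t-1}-2\gamma_t(1-\gamma_t)\zeta_t. \tag{6}$$

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\delta/(4T)$ on which, for all $t\le n$ and all $j$:*

*(i) every possible read of kernel $j$ at step $t$ has error at most $Cn/(tr_j\sqrt\Lambda)$ in each coordinate, and so $\|\zeta_t\|_\infty\le C\alpha n/(t\sqrt\Lambda)$;*

*(ii) $\|\hat\psi_t-\psi_t\|_\infty\le Cn^2/t^3$;*

*(iii) $\|d_{t-1}\|_\infty\le C\alpha n/t^{3/2}$;*

*(iv) every shard of kernel $j$ holds at most $C\Lambda^{3/2}r_j$ samples.*

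*Proof.* Each item involves at most $FMT^2\le e^{2\Lambda}$ inequalities. It is enough that each one fails with probability at most $e^{-C'\Lambda}$, where $C'$ can be made large by increasing $C$.

Item (i) is Lemma 3 with $x=C\Lambda$, together with $\|a\|_1\le1$ and $r_j\ge1/\alpha$. Let $I_t$ be the indicator that the bound on all possible reads holds at step $t$. It is determined before the reads of that step are drawn.

For (ii), line 7 gives $\sum_j\beta_{t,j}^2/(m_{t,j}r_j^2)\le n^2/t^4$. Condition on the past and on $i_t$, and suppose $I_t=1$. Each coordinate of $\hat\psi_t-\psi_t$ is then a sum of independent centered terms whose squared ranges add up to at most $Cn^4/(t^6\Lambda)$. Apply Hoeffding's inequality.

For (iii), equation (6) writes $d_t$ as a combination of $\zeta_1,\dots,\zeta_t$. The coefficient of $\zeta_\tau$ is deterministic, of size at most $2\gamma_\tau A_\tau/A_t\le C\tau^4/t^5$. Replace $\zeta_\tau$ by $I_\tau\zeta_\tau$, which changes nothing when (i) holds. Each coordinate becomes a sum of $t$ martingale differences bounded by $C\alpha n/(t^2\sqrt\Lambda)$. Apply Azuma's inequality.

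For (iv), the size of a shard is at most a binomial variable with mean $3n/G_j\le3\Lambda^{3/2}r_j$. Since $\Lambda^{3/2}r_j\ge\Lambda$, Chernoff's bound applies. □

Near the end of a stage, (iii) only gives an accuracy of $\alpha/\sqrt n$ on the squared norms, far from the target $1/n$. The next lemma shows that this error affects the result only through its square. This is why the unused kernels can have such short shards.

Let $U_t$ and $\Delta_t$ be the quantities of Lemma 2 at $(\hat s_{t-1},\bar u_{t-1})$, and let $\Gamma=\sum_t\pi_t\Delta_t$.

**Lemma 5.** *For every $x>0$, the probability that $\mathcal E$ holds and $\Gamma>Cq(1+x)/n$ is at most $e^{-x}$.*

*Proof.* We work on $\mathcal E$. Put $\xi_t=-(1-\gamma_t)(d_{t-1}+2\zeta_t)$. By (6), $d_t=(1-\gamma_t)d_{t-1}+\gamma_t\xi_t$, so

$$d_n=\sum_t\pi_t\xi_t,\qquad \bar u_n=-\sum_t\pi_t\bar z_t, \tag{7}$$

$$\hat s_t-\hat s_{t-1}=-2\gamma_t(s_{t-1}+h_t)+\gamma_t^2s(\bar u_{t-1}+\bar z_t)+\gamma_t(\xi_t-d_{t-1}). \tag{8}$$

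We apply Lemma 1 to the increment (8). For the linear term, we have $U_t=\beta_t\cdot(s_{t-1}+\frac12d_{t-1})-H(\hat s_{t-1})$ and $\beta_t\cdot h_t=\bar z_t\cdot\bar w_t$. Therefore

$$\tfrac12\beta_t\cdot(\hat s_t-\hat s_{t-1})\le-\gamma_t\big(U_t+H(\hat s_{t-1})+\bar z_t\cdot\bar w_t-\tfrac12\beta_t\cdot\xi_t\big)+2e\gamma_t^2.$$

For the quadratic term, let $E=\|d_{t-1}\|_\infty$ and compute $\nu$ at $\hat s_{t-1}$. Both $s_{t-1,j}$ and $|h_{t,j}|$ are at most $\sqrt{s_{t-1,j}}$, and $s_{t-1,j}\le\nu_j^2+E$. By Lemma 4 and $\alpha^2n\ge1$,

$$\frac{(\hat s_{t,j}-\hat s_{t-1,j})^2}{\nu_j^2}\le C\gamma_t^2\Big(1+\frac{E+E^2+\|\zeta_t\|_\infty^2+\gamma_t^2}{\alpha^2}\Big)\le C\gamma_t^2\Big(\frac nt\Big)^3.$$

Lemma 1 now gives

$$\gamma_t\big(U_t+\bar z_t\cdot\bar w_t-\tfrac12\beta_t\cdot\xi_t\big)\le(1-\gamma_t)H(\hat s_{t-1})-H(\hat s_t)+Cq\gamma_t^2(n/t)^3.$$

Multiply by $A_t/A_n$ and sum over $t$. The right side telescopes to at most $-H(\hat s_n)+Cq/n$.

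Next apply (3) at $(s^*,\bar u^*)$, where $U=\Omega(\bar w^*)$, with $\bar u'=\bar u_n$ and $d=d_n$:

$$-H(\hat s_n)\le\Omega(\bar w^*)-\bar w^*\cdot\bar u_n-\tfrac12\beta^*\cdot d_n.$$

With (7), we obtain

$$\sum_t\pi_t\big(U_t-\Omega(\bar w^*)+\bar z_t\cdot(\bar w_t-\bar w^*)\big)\le\frac12\sum_t\pi_t(\beta_t-\beta^*)\cdot\xi_t+\frac{Cq}n. \tag{9}$$

The errors in the norms thus multiply only $\beta_t-\beta^*$. By Lemma 2 and (iii),

$$\tfrac12|(\beta_t-\beta^*)\cdot d_{t-1}|\le\tfrac14\Delta_t+Cqn^2/t^3.$$

The subgradient inequality at $\hat\psi_t$, the Lipschitz property and (ii) give

$$\ell_{i_t}(\bar w_t)-\ell_{i_t}(\bar w^*)\le\bar z_t\cdot(\bar w_t-\bar w^*)+Cn^2/t^3.$$

Since $\sum_t\pi_tn^2/t^3\le C/n$, substituting these bounds in (9) yields

$$\tfrac34\Gamma\le\sum_t\pi_tX_t+Cq/n, \tag{10}$$

where

$$X_t=\ell(\bar w_t)-\ell(\bar w^*)-\ell_{i_t}(\bar w_t)+\ell_{i_t}(\bar w^*)-(1-\gamma_t)I_t\,(\beta_t-\beta^*)\cdot\zeta_t.$$

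On the whole probability space, the $X_t$ are martingale differences. Lemma 2 and the definition of $I_t$ give $X_t^2\le Cq\Delta_t(n/t)^2$. Hence $(\pi_tX_t)^2\le C_1q\pi_t\Delta_t/n$ for an absolute constant $C_1$, and this bound is known before step $t$.

We finish with a self-bounding argument, as in Kakade & Tewari (2008). Hoeffding's lemma gives, for every $\eta>0$,

$$\mathbb E\exp\Big(\eta\sum_t\pi_tX_t-\frac{C_1\eta^2q}{2n}\Gamma\Big)\le1.$$

Take $\eta=n/(2C_1q)$. With probability at least $1-e^{-x}$ we have $\sum_t\pi_tX_t\le\Gamma/4+2C_1qx/n$, and (10) concludes the proof. □

*Proof of Theorem 2.* Suppose first that $\alpha\ge T^{-1/2}$. There are at most $T$ stages. Their lengths sum to at most $2T$, consecutive lengths differ by a factor of at most 3, and the first length is at most $3/\alpha^2$.

Apply Lemmas 4 and 5 to every stage with $x=\log(4T/\delta)$. Apply Lemma 5 once more to the last stage with $x=\log(2/\delta)$. All the conclusions hold with probability at least $1-\delta$. In the last stage, convexity and Lemma 2 give $f(\hat w)-f^*\le\Gamma$, which proves (4).

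For the cost, Lemma 2 shows that in every stage

$$\sum_t\pi_t\|\beta_t-\beta^*\|_1^2\le\frac{C\Lambda^3}{\alpha^2n},\qquad \|b-\beta^*\|_1^2\le\frac{C\Lambda^3}{\alpha^2n}, \tag{11}$$

where $b$ is the vector used in line 3. The second bound follows from the first one for the preceding stage, by Jensen's inequality. In the first stage it holds because $\|\beta^*\|_1\le e$ and $\alpha^2n\le3$.

By (iv), the stage costs at most $C\Lambda^{3/2}$ times

$$\sum_{t,j}m_{t,j}r_j\le n\sum_jr_j+Cn^3\sum_t\pi_tS_t^2.$$

We have $\sum_jr_j=n\|b\|_{2/3}+(F+\sqrt{Fn})/\alpha$. To bound $S_t$, write $\beta_{t,j}\le b_j+|\beta_{t,j}-b_j|$, and use the first term of $r_j$ for the first part and the second term for the second part:

$$S_t\le\sqrt{\|b\|_{2/3}/n}+\sqrt\alpha\,(F/n)^{1/4}\|\beta_t-b\|_1.$$

Also $\|b\|_{2/3}\le\sqrt2(\|\beta^*\|_{2/3}+\sqrt F\|b-\beta^*\|_1)$. With (11), these bounds give

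$$\sum_{t,j}m_{t,j}r_j\le C\Big(\|\beta^*\|_{2/3}\,n^2+\frac{Fn+\Lambda^3\sqrt F\,n^{3/2}}\alpha\Big).$$

Summing over the stages proves (5).

If $\alpha<T^{-1/2}$, the argument above applies to the objective $f'$ with parameter $T^{-1/2}$. Its optimal weights have quasi-norm at most $e\sqrt F$, so their contribution to the cost is absorbed by the last term of (5). Let $\epsilon'=f'(\hat w)-\min f'$. By strong convexity,

$$f(\hat w)-f^*\le\epsilon'+\frac{\|\hat w-\bar w^*\|_{2,1}}{\sqrt T}\le\epsilon'+\sqrt{\frac{2eq\,(f(\hat w)-f^*)}T}.$$

Hence $f(\hat w)-f^*\le2\epsilon'+2eq/T$, and (4) holds again. □

## 5. Lower Bounds

We now show that the terms $\|\beta^*\|_{2/3}T^2$ and $FT$ are both needed. We take $L=\lambda=M=1$ and the absolute loss $|\bar w\cdot\bar\phi(x_i)-y_i|$.

An algorithm may be randomized and adaptive, and it knows everything except the kernel values. It *solves* a class of problems with $Q$ evaluations if it makes at most $Q$ of them and, on each problem of the class, returns $\bar w$ with $f(\bar w)-f^*\le\epsilon$ with probability at least $9/10$.

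### 5.1. The cost of the selected kernels

The first bound holds near every profile of weights. As in Cesa-Bianchi et al. (2015), the samples are hidden in random clusters. Here each kernel has its own clusters, and a good solution must compensate for their combined effect.

**Theorem 3.** *Let $0<\alpha\le1/16$, and let $\beta\ge0$ satisfy $\|\beta\|_1=1/2$. Suppose $\epsilon\le c\alpha^2\|\beta\|_{2/3}/(F\log^{5/2}F)$. Consider the problems for which $\beta^*$ vanishes wherever $\beta$ does, and $\|\beta^*-\beta\|_1\le5\sqrt{\epsilon\log F}/\alpha$. Solving this class requires*

$$Q\ge\frac{c\,\|\beta\|_{2/3}}{\epsilon^2\log^{5/2}F}.$$

*Proof.* **Parameters.** Sort $\beta$ in decreasing order and let $k$ maximize $D=k^{3/2}\beta_k$. From $\beta_j\le Dj^{-3/2}$ we get $D\ge1/6$ and $\|\beta\|_{2/3}\le D(1+\log F)^{3/2}$. For a small absolute constant $c_0$, set

$$\eta=\frac{c_0}q,\qquad m=\Big\lfloor\frac{\eta\beta_k\sqrt k}{512\,\epsilon}\Big\rfloor,\qquad \rho=\frac{\eta\beta_k\sqrt k}m,\qquad n=\Big\lfloor\frac1{640\rho}\Big\rfloor.$$

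The condition on $\epsilon$ ensures $m\ge\alpha^{-2}$, $512\epsilon\le\rho\le1024\epsilon$ and $n\ge1280$. As $knm\ge c\eta D/\epsilon^2$, it suffices to rule out $Q\le knm/640$.

The function $\frac12\beta\cdot s-H(s)$ is positive at $s=\alpha^2\mathbf 1$ and negative when $\max_js_j\ge16\alpha^2$. So it has a maximizer $s$ over $[\alpha^2,\infty)^F$, with all $s_j\le16\alpha^2$. The optimality conditions give $\beta(s)=\beta$. Where $\beta_j=0$ we use the zero kernel and reset $s_j=0$, which changes neither $\beta(s)$ nor $H(s)$.

**The instance.** Let $e_0,\dots,e_m,g_1,\dots,g_n$ be orthonormal. Draw independent uniform signs $\sigma_{ij}$ and colors $\kappa_{ij}\in\{1,\dots,m\}$. The training set has $n$ copies of each of $x_1,\dots,x_m$, with label 1, and $m$ copies of each of $x'_1,\dots,x'_n$, with label 0. For $\beta_j>0$,

$$\phi^j(x_l)=\tau_je_0+\tfrac12e_l,\qquad \phi^j(x_i')=\tfrac12\big(g_i+\eta_j\sigma_{ij}e_{\kappa_{ij}}\big).$$

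Here $\tau_j^2=4s_j-1/(4m)$, while $\eta_j=\eta\beta_k/\beta_j$ for $j\le k$ and $\eta_j=0$ otherwise. All features have norm at most one. The vectors $\mu^j=\frac1{2m}\sum_l\phi^j(x_l)$ satisfy $s(\bar\mu)=s$. Put $f_0=\frac12-H(s)$.

**Bounds on the objective.** Given $\bar w$ and $a\in[-1,1]^n$, let

$$Y_i=\sum_jw^j\cdot g_i,\qquad V_j=\sum_ia_i\sigma_{ij}e_{\kappa_{ij}},\qquad \xi^j=\frac{\eta_j}{4n}V_j.$$

The inequalities $|1-v|\ge1-v$ and $|v|\ge a_iv$ give $\ell(\bar w)\ge\frac12-\bar w\cdot(\bar\mu-\bar\xi)+a\cdot Y/(4n)$. By the Fenchel–Young inequality and the $eq$-smoothness of $\Omega^*$ for $\|\cdot\|_{2,\infty}$,

$$f(\bar w)\ge f_0+\frac{a\cdot Y}{4n}+\frac{\rho}{16n\sqrt k}\sum_ia_i\sum_{j\le k}\sigma_{ij}-\frac{eq}2\max_j\|\xi^j\|^2. \tag{12}$$

In particular, $a=0$ gives $f^*\ge f_0$.

In the other direction, let $o_i=\frac{\rho}{2\sqrt k}\sum_{j\le k}\sigma_{ij}$, and apply Lemma 2 with $s$ and $u^j=\mu^j-\sum_io_ig_i$. The resulting predictor has score 0 on every $x_i'$ and score $2\beta\cdot s\le1$ on every $x_l$. Hence $U+\ell=f_0+\|o\|_2^2/4$ at this point, and

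$$f^*\le f_0+\tfrac14\|o\|_2^2,\qquad \alpha^2\|\beta-\beta^*\|_1^2\le\tfrac{eq}2\|o\|_2^2. \tag{13}$$

**Most signs stay hidden.** Fix the random seed of the algorithm. Every evaluation whose answer is not known in advance tests an equality $\kappa_{ij}=l$ or $\kappa_{ij}=\kappa_{i'j}$, with $j\le k$, and returns zero if the equality fails. Call $(i,j)$ *exposed* once it has taken part in a successful test, or in at least $m/2$ tests.

Condition on the signs, the past answers and all other colors. The color of an unexposed pair is then uniform on more than $m/2$ values. So a test involving an unexposed pair succeeds with probability at most $2/m$. Successful tests thus expose at most $4Q/m$ pairs in expectation. At most $4Q/m$ further pairs take part in $m/2$ tests. The expected number of exposed pairs is therefore at most $kn/80$.

At the end of the run, let $J_i$ be the set of $j\le k$ with $(i,j)$ unexposed, if there are at least $k/2$ of them. Otherwise let $J_i=\emptyset$. Let $\mathcal T$ consist of the colors, the answers and the signs $\sigma_{ij}$ with $j\notin J_i$. Flipping unexposed signs changes no answer, so the remaining signs are independent and uniform given $\mathcal T$. The vector $Y$ of the output depends only on the returned coefficients, so $\mathcal T$ determines it.

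**Conclusion.** Choose $a_i=\operatorname{sign}\sum_{j\in J_i}\sigma_{ij}$, with $\operatorname{sign}0=0$. The two middle terms of (12) add up to

$$\frac\rho{16n\sqrt k}\sum_i\Big|\sum_{j\in J_i}\sigma_{ij}\Big|+Z,$$

where $Z$ is a combination of the $a_i$ with coefficients determined by $\mathcal T$. By symmetry, $\Pr[Z\ge0]\ge1/2$. Each of the following four steps discards probability at most $1/20$.

1. By Markov's inequality, at most $kn/4$ pairs are exposed. Then at least $n/2$ of the sets $J_i$ are nonempty.
2. In that case, given $\mathcal T$, the sum $\sum_i|\sum_{j\in J_i}\sigma_{ij}|$ has mean at least $n\sqrt k/4$ by Khintchine's inequality, and variance at most $nk$. By Chebyshev's inequality it is at least $n\sqrt k/8$.
3. Since $\mathbb E\|o\|_2^2=n\rho^2/4$, Markov's inequality gives $\|o\|_2^2\le5n\rho^2\le\rho/128$.
4. We have $|\mathbb E[a_i\sigma_{ij}\mid\mathcal T]|\le\sqrt{2/k}$, so $\|\mathbb E[V_j\mid\mathcal T]\|\le\sqrt{2/k}\,\|\sum_ie_{\kappa_{ij}}\|$. The bounded differences inequality gives, for all $j\le k$, both $\|\sum_ie_{\kappa_{ij}}\|\le n/\sqrt m+C\sqrt{nq}$ and $\|V_j-\mathbb E[V_j\mid\mathcal T]\|\le C\sqrt{nq}$.

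By step 4, together with $1/n\le1280\rho$ and $\eta/(mk)=\rho/D$,

$$\frac{eq}2\max_j\|\xi^j\|^2\le Cq\eta^2\Big(\frac qn+\frac1{mk}\Big)\le C(c_0^2+c_0)\rho\le\frac\rho{512}$$

for $c_0$ small enough. So, with probability at least $3/10$, (12) and (13) give

$$f(\bar w)-f^*\ge\frac\rho{128}-\frac\rho{512}-\frac\rho{512}>\epsilon.$$

On the same event $\|o\|_2^2\le8\epsilon$, so by (13) the instance belongs to the class. The algorithm therefore does not solve the class. □

### 5.2. The cost of the discarded kernels

The second bound adapts the classical argument for best-arm identification (Mannor & Tsitsiklis, 2004).

**Theorem 4.** *Let $0<\alpha\le1/16$ and $\epsilon\le(\alpha/17)^2$. Solving the problems whose solution uses a single kernel requires $Q\ge cF/\epsilon$.*

*Proof.* Let $\theta=17\sqrt\epsilon$ and draw $J$ uniformly from $\{1,\dots,F\}$. All labels are 1, and $\phi^j(x_i)=(\alpha,\sigma_{ij})/\sqrt2$. The signs $\sigma_{ij}$ are independent, with mean $\alpha+\theta$ for $j=J$ and mean $\alpha-\theta$ otherwise.

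Let $\mu^j=\frac1N\sum_i\phi^j(x_i)$. For $N$ large, with probability at least $0.99$ we have $\|\mu^J\|\ge\alpha+\theta/4$, and $\|\mu^j\|\le\alpha$ for all $j\ne J$. On this event, let $\bar w^\circ$ have the single nonzero block $w^{\circ J}=(1-\alpha/\|\mu^J\|)\mu^J$. Since $\|\cdot\|_{2,p}\ge\|\cdot\|_{2,2}$,

$$f(\bar w)\ge1+\tfrac12\|\bar w\|_{2,2}^2-\bar w\cdot\bar w^\circ,$$

with equality at $\bar w^\circ$. Hence $\bar w^*=\bar w^\circ$ and $f(\bar w)-f^*\ge\frac12\|\bar w-\bar w^*\|_{2,2}^2$.

The first coordinate of $w^{*J}$ is at least $\theta/8$, and $\theta^2/256>\epsilon$. So in every $\epsilon$-accurate solution, block $J$ has the strictly largest first coordinate. The first coordinates can be computed from the returned coefficients. The algorithm thus identifies $J$ with probability at least $0.89$, using at most $2Q$ of the signs.

Let $P_j$ be the law of the run given $J=j$, and $P_0$ its law when all means are $\alpha-\theta$. Let $Q_j$ be the expected number of signs of kernel $j$ used under $P_0$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le C\theta^2Q_j$. Averaging Pinsker's inequality over $j$,

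$$0.89\le\frac1F+\sqrt{\frac{C\theta^2Q}{F}},$$

which proves the claim. □

**Corollary 1.** *Fix $\alpha/L\in(0,1/16]$ and $M=1$. Let $1\le k\le F$ and $\epsilon\le\alpha^2/(289\lambda)$. Up to factors polylogarithmic in $F$ and $L^2/(\lambda\epsilon)$, the number of kernel evaluations necessary and sufficient to solve all problems (1) whose solution uses at most $k$ kernels is*

$$\sqrt k\,\Big(\frac{L^2}{\lambda\epsilon}\Big)^2+F\,\frac{L^2}{\lambda\epsilon}.$$

*Proof.* For sufficiency, use Theorem 2 with $\delta=1/10$ and stop when the budget is exhausted. For necessity, Theorem 4 gives the second term. Theorem 3, with $\beta$ uniform on $k$ kernels, gives the first. If its condition on $\epsilon$ fails, the first term is at most $O(\log^{5/2}F)$ times the second. □

## 6. Conclusions and Discussion

SHARD-MKL minimizes the sparse MKL objective with a better error bound than the one stated for UFO-MKL. For a fixed positive sparsity parameter, it lowers the cost from $FT^2$ to $\tilde O(\sqrt k\,T^2+FT)$, which is optimal up to logarithms for all $k$ and $F$. The leading term is governed by the $\ell_{2/3}$ quasi-norm of the optimal weights, which the algorithm does not need to know.

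The result has some limits. We have not shown that the factor $L/\alpha_T$ in (5) is optimal as $\alpha\to0$, and our lower bounds use the absolute loss. The bounds do not depend on $N$, so on a small training set it can be cheaper to compute all $FN^2$ kernel values. Theorem 2 concerns a weighted average, whose support is the union of the supports of the iterates. If a single thresholded iterate is preferred, one drawn with probabilities $\pi_t$ satisfies (4) in expectation over that draw. Finally, the analysis is theoretical, and the practical size of the constants remains to be tested.
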